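# When the Mixture Is Too Small: Tight Bounds on the Expressive Power of Plackett–Luce with Consideration

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Plackett–Luce model with consideration (PL+C), an individual samples a consideration set from $n$ items and then ranks $k$ of its members. Aoki-Sherwood et al. (2025), who introduced the model, approximate its probabilities by averaging a few ordinary Plackett–Luce models, and they ask how much expressive power the consideration stage adds. We show that their approximation cannot be strengthened to hold in total variation. Even with bounded utilities, small constant error can require $\Omega(n^{k-1})$ mixture components, the order that suffices for an arbitrary top-$k$ distribution. With unrestricted utilities and growing $k$, it can require $\Omega(2^n/\sqrt n)$. We then determine the trade-off between size and error in a large universe. If $\alpha k$ items are considered on average and the number of components lies well between $n^h$ and $n^{h+1}$, the optimal error is $\Theta(\alpha^{-\tau})$, where $\tau=\sum_{j=0}^{k-1}\lfloor j/(k-h-1)\rfloor$. This holds for every model with bounded, sufficiently varied utilities and diffuse consideration. Finally, for $k\ge3$, a contextual repeated selection model of rank two attains error $O(\alpha^{-2})$, and no repeated selection model attains a better order.

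## 1 INTRODUCTION

Two people asked to name their three favorite novels may give different answers because their tastes differ, or because different novels came to mind. The first explanation leads to mixtures of Plackett–Luce models (Luce, 1959; Plackett, 1975; Zhao et al., 2016). The second leads to consider-then-choose models (Manski, 1977; Manzini and Mariotti, 2014). For rankings, Aoki-Sherwood et al. (2025) formalize the second explanation as *Plackett–Luce with consideration* (PL+C): items are considered independently, and Plackett–Luce ranks the top $k$ of those considered.

Formally, the second explanation is a special case of the first, since PL+C is a mixture with one component per consideration set. Aoki-Sherwood et al. use this fact in two approximation algorithms. The first averages over randomly sampled sets. By their analysis and a union bound, a single mixture of $O(k\log n/\varepsilon^2)$ components matches every ranking probability to additive error $\varepsilon$. In a large universe, however, these probabilities may all be of order $n^{-k}$, so an additive guarantee says little. Their second algorithm has a multiplicative guarantee, but it regroups the consideration sets separately for each ranking.

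Could one small mixture have the stronger guarantee, or at least be close in total variation? If so, an analyst could ignore consideration and fit a few latent classes. This is a quantitative form of a question that Aoki-Sherwood et al. leave open, namely how much consideration adds to the expressive power of Plackett–Luce. They also ask how PL+C compares with the contextual repeated selection (CRS) model of Seshadri et al. (2020).

**The present work.** Our first result is that no small mixture will do. For all $2\le k\le n$, some PL+C models need $\Omega\big(\binom{n-1}{k-1}\big)$ components to reach any fixed error below $1/2$, even if each component may have its own utilities.

That example uses extreme parameters, so we next turn to ordinary ones: bounded utilities, and an average of $\alpha k$ considered items spread over a large universe. Here we prove matching lower and upper bounds that hold model by model. The error falls in steps, and each step costs a factor of $n$ in components. For top-3 rankings, a single Plackett–Luce model has error of order $1/\alpha$, and $o(n)$ components improve this by at most a constant factor. With $O(n)$ components, the error drops to order $1/\alpha^3$. It stays there until the number of components is of order $n^2$.

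The lower bounds come from the different ways in which the two models put items in order. Under PL+C, two rarely seen items that appear together tend to appear in order of utility. Under Plackett–Luce, two rarely seen items appear in either order almost equally often. A mixture can therefore order items only by making them prominent in some component. For the upper bounds, we show that this is essentially the only obstruction. The main difficulty is keeping the mixture weights nonnegative.

Finally, the same tools give the order of the best approximation by CRS, and more generally by any model in which the next choice depends only on the set of remaining items.

## 2 RELATED WORK

The closest work is that of Aoki-Sherwood et al. (2025), from which we take the model, the parameter $\alpha$, and the questions above. Their main results bound consideration probabilities from observed rankings. They give no lower bounds for approximation.

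Several results show that logit mixtures are flexible. McFadden and Train (2000) prove that they approximate general random utility models. Chang et al. (2022) characterize when this holds for a fixed set of item features, and they bound the number of components from above by a dimension count. Batorski and Swoboda (2026) note that mixtures of $n!$ Plackett–Luce models are dense among distributions on full rankings, while single models are not. Chierichetti et al. (2021) show that every random utility model has a polynomial-size approximation if only the winner of each choice set matters. None of these results gives a growing lower bound on the number of components needed for PL+C.

Ranking distributions built from conditionally independent choices are called L-decomposable (Critchlow et al., 1991) or repeated selection models (Ragain and Ugander, 2018). CRS applies repeated selection to the choice model of Seshadri et al. (2019).

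We borrow several standard tools. These include the exponential-clock representation of Plackett–Luce (see Yellott, 1977), Poisson approximation (Le Cam, 1960), and the comparison of sampling with and without replacement (Diaconis and Freedman, 1980). We also use a determinant formula of Harish-Chandra (1957) and Itzykson and Zuber (1980). Our test statistic is the sign of a product of Vandermonde determinants over a balanced partition. These products and their degree $\tau$ appear in Li and Li's (1981) algebraic proof of Turán's theorem.

## 3 PRELIMINARIES

The universe is $\mathcal U=\{1,\dots,n\}$, and a ranking $r=\langle r_1,\dots,r_k\rangle$ lists $k\ge2$ distinct items. For positive weights $v$, the Plackett–Luce distribution is
$$Q_v(r)=\prod_{j=1}^k\frac{v_{r_j}}{W_j(r)},\qquad W_j(r)=\sum_{i\notin\{r_1,\dots,r_{j-1}\}}v_i .$$

In a PL+C model, item $i$ has utility $u_i$, weight $w_i=\exp(u_i)$, and consideration probability $p_i\in(0,1]$. Items enter the set $C$ independently, conditioned on $|C|\ge k$, an event of probability $z$. The ranking is then drawn by Plackett–Luce on $C$ with weights $w$. We write $P$ for its distribution and put $\mu=\sum_ip_i=\alpha k$.

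Let $d_{\rm TV}(P,Q)=\frac12\|P-Q\|_1$, and define
$$\operatorname{err}_m(P)=\inf\{d_{\rm TV}(P,Q): Q\text{ is a mixture of at most }m\text{ distributions }Q_v\}.$$
Because this is an infimum, it also covers limiting components, such as Plackett–Luce restricted to a subset. Every top-$k$ distribution has $\operatorname{err}_m=0$ for $m\ge n^{k-1}$. To see this, use one component for each prefix of length $k-1$, force that prefix with widely separated large weights, and match the conditional law of the last item with the remaining weights.

Fix a constant $B\ge1$. We use three conditions on a model.

- It is **regular** if $\alpha\ge2$ and every item has $1\le w_i\le B$ and $p_i\le B\mu/n$.
- It is **$d$-spread** if there are disjoint groups $G_1,\dots,G_d\subseteq\mathcal U$, each with $\sum_{i\in G_a}p_i\ge\mu/B$, such that weights in different groups differ by at least $1/B$.
- It has **$d$ levels** if, in addition, these groups cover $\mathcal U$ and $w$ is constant on each group.

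For example, take equal consideration probabilities with $\alpha\ge2$ and utilities evenly spaced in $[0,1]$. For any fixed $d$, a suitable $B$, and all large $n$, this model is regular and $d$-spread.

Constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $k$ and $B$ unless we say otherwise. In Section 4.1 they do not depend on $k$ or $B$. We write $\alpha_0$ for a sufficiently large constant, and we view distributions on rankings as vectors indexed by $\mathcal U^k$.

## 4 APPROXIMATION BY MIXTURES

### 4.1 Small mixtures can fail badly

We start with a bound that holds for every ranking length. All proofs are in Appendix A.

**Theorem 4.1.** *Let $2\le k\le n$ and $\varepsilon>0$, and put $N=\binom{n-1}{k-1}$. There is a PL+C model with finite utilities such that, for every $m$,*
$$\operatorname{err}_m(P)\ge\tfrac12-\varepsilon-2(m/N)^{1/3}.$$

The model is close to one that picks $k$ items uniformly and lists them in a fixed order. For $k=\lceil n/2\rceil$, any fixed error below $1/2$ requires $\Omega(2^n/\sqrt n)$ components. Listing all consideration sets is then optimal up to a factor $O(\sqrt n)$.

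A mixture that matches every ranking probability within a factor $\gamma$ has error at most $1-1/\gamma$. So for any fixed $\gamma<2$, such a mixture needs $\Omega(N)$ components in the worst case. The two guarantees of Aoki-Sherwood et al. therefore cannot be combined in one small mixture.

### 4.2 With bounded utilities, the error falls in steps

For $0\le h\le k-2$, define
$$b=k-h-1,\qquad \tau=\tau(k,h)=\sum_{j=0}^{k-1}\lfloor j/b\rfloor .$$
Our main result identifies $\tau$ as the optimal exponent.

**Theorem 4.2.** *There is a constant $K$ such that every regular, $\lceil k/b\rceil$-spread model with $n\ge\alpha^{\tau+2}$ satisfies*
$$\operatorname{err}_m(P)=\Theta(\alpha^{-\tau})\qquad\text{whenever}\qquad Kn^h\le m\le\frac{n^{h+1}}{K\alpha^{\tau(h+2)}}.$$

The exponent equals $h+1$ as long as $h+1\le k/2$. It then grows faster, reaching $\binom k2$ at $h=k-2$.

| $\tau(k,h)$ | $h=0$ | $h=1$ | $h=2$ | $h=3$ | $h=4$ |
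|---|---|---|---|---|---|
| $k=2$ | 1 | | | | |
| $k=3$ | 1 | 3 | | | |
| $k=4$ | 1 | 2 | 6 | | |
| $k=5$ | 1 | 2 | 4 | 10 | |
| $k=6$ | 1 | 2 | 3 | 6 | 15 |

The number of groups in the hypothesis cannot be reduced. With few distinct utilities, the steps end early.

**Corollary 4.3.** *Fix $d\ge2$, $\alpha\ge\alpha_0$, and a sufficiently small $\varepsilon>0$. For regular models with $d$ levels, the least $m$ with $\operatorname{err}_m(P)\le\varepsilon$ is*
$$\Theta\big(n^{\,k-\lceil k/d\rceil}\big)\qquad\text{as }n\to\infty.$$
*Here the constants and the allowed range of $\varepsilon$ may also depend on $\alpha$.*

Thus $k$ utility levels already force the largest possible order, $n^{k-1}$.

## 5 LOWER BOUNDS

We need a statistic that is biased under PL+C and nearly unbiased under a small mixture. Split the $k$ positions into consecutive blocks $I_1,\dots,I_b$ whose sizes differ by at most one. These sizes are those of the residue classes of $\{0,\dots,k-1\}$ modulo $b$, so $\sum_a\binom{|I_a|}2=\tau$. Define
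$$\psi(r)=\prod_{a=1}^b\ \prod_{\substack{j,l\in I_a\\ j<l}}\operatorname{sgn}(w_{r_j}-w_{r_l}).$$
Swapping two items in the same block changes the sign of $\psi$. Its expectation is therefore an alternating sum, which could in principle vanish. Under PL+C, however, the terms group into positive determinants.

**Lemma 5.1.** *For a regular, $\lceil k/b\rceil$-spread model with $n\ge2kB^2$, we have $\mathbb E_P[\psi]=\Omega(\alpha^{-\tau})$ and $\max_rP(r)=O(n^{-k})$.*

Now consider a single Plackett–Luce component, and call its $L$ heaviest items its *head*. A ranking with at most $h$ head items has at least $b+1$ other items, so two of those share a block. Swapping them reverses $\psi$ and barely changes the probability.

**Lemma 5.2.** *Let $2k\le L\le n$. Let $\mathcal A$ be a set of rankings that is closed under reordering, and whose members each contain at most $h$ items from the head of $v$. Then*
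$$\Big|\sum_{r\in\mathcal A}\psi(r)Q_v(r)\Big|=O(1/L).$$

Each component can thus supply bias only on about an $(L/n)^{h+1}$ fraction of the rankings. Choosing $L$ well gives the bound.

**Theorem 5.3.** *There are constants $c,K'>0$ such that every regular, $\lceil k/b\rceil$-spread model satisfies, for all $m\ge1$,*
$$\operatorname{err}_m(P)\ge c\,\alpha^{-\tau}-K'\Big(\frac m{n^{h+1}}\Big)^{1/(h+2)}.$$

## 6 UPPER BOUNDS

To match this bound, we first expand $P$ in powers of $1/\alpha$. Give item $i$ a $\mathrm{Poisson}(p_i)$ number of copies, each with an independent exponential clock of rate $w_i$. Condition on there being at least $k$ copies, and let $T_1<\dots<T_k$ be the first ring times. By the marking theorem for Poisson processes, the labels are independent given the times, and a ring at time $t$ has label distribution
$$\pi_t(i)\propto p_iw_ie^{-w_it}.$$
The first $k$ labels therefore have law $P^\circ=\mathbb E[\pi_{T_1}\otimes\cdots\otimes\pi_{T_k}]$.

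Let $g_a(i)$ be the coefficient of $t^a$ in the Taylor series of $\pi_t(i)/\pi_0(i)$ at zero. Then $g_0=1$, and $\sum_i\pi_0(i)g_a(i)=0$ for $a\ge1$. Put $\theta=\sum_ip_iw_i$ and
$$P_s=\sum_{a_1+\dots+a_k<s}\mathbb E\big[T_1^{a_1}\cdots T_k^{a_k}\big]\,(g_{a_1}\pi_0)\otimes\cdots\otimes(g_{a_k}\pi_0).\tag{1}$$

**Lemma 6.1.** *For a regular model and each fixed integer $s\ge1$:*

1. *$\mathbb E[T_k^s]=O(\alpha^{-s})$ and $\max_i|g_s(i)|=O(1)$;*
2. *$\|P-P^\circ\|_1=O(\alpha^2/n)$ and $\|P^\circ-P_s\|_1=O(\alpha^{-s})$;*
3. *$\mathbb E[T_j]=j/\theta+O(\alpha^{-2})$ and $\operatorname{Cov}(T_j,T_l)=\min(j,l)/\theta^2+O(\alpha^{-3})$.*

By the pigeonhole principle, every term of $P_\tau$ has at least $k-h$ identical factors. This suggests using components with $h$ heavy items, and filling the other positions with independent draws from a pool of light items.

To describe such components, fix an alphabet $[D]=\{1,\dots,D\}$. An **$h$-urn** has $h$ named balls, with letters $y_1,\dots,y_h\in[D]$ and weights $\lambda_1,\dots,\lambda_h>0$. It also has a reservoir of weight 1 with a distribution $\nu$ on $[D]$. We make $k$ draws in proportion to weight. A named ball outputs its letter and is removed. The reservoir outputs a fresh sample from $\nu$ and stays.

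Two problems remain. An urn cannot force a named ball into a position of our choice, and the terms of (1) have both signs. The next lemma, our main technical step, resolves both. Let $\nu_0$ be uniform on $[D]$. Let $\mathcal V$ be the span of the tensors $\xi_1\otimes\cdots\otimes\xi_k$, with $\xi_j\in\mathbb R^D$, that have at least $k-h$ equal factors.

**Lemma 6.2.** *Let $1\le h\le k-1$. There is $\eta=\eta(k,D)>0$ such that every $M\in\mathcal V$ with total mass 1 and $\|M-\nu_0^{\otimes k}\|_1\le\eta$ is a mixture of at most $D^k$ output laws of $h$-urns.*

Each urn can then be simulated with one component for each choice of $h$ heavy items.

**Lemma 6.3.** *Let $\kappa_1,\dots,\kappa_D$ be strictly positive distributions on $\mathcal U$ with entries $O(1/n)$. Let $\kappa$ be the linear map sending the point mass $\delta_a$ to $\kappa_a$. If $M$ is the output law of an $h$-urn, then $\kappa^{\otimes k}M$ is within $O(1/n)$ of a mixture of at most $n^h$ Plackett–Luce distributions.*

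Together, these lemmas give both of the upper bounds we need.

**Theorem 6.4.** *Consider a regular model.*

1. *For $0\le h\le k-2$, some mixture of $O(n^h)$ components has error $O(\alpha^{-\tau}+\alpha^2/n)$. For $h=0$, one component suffices.*
2. *If the model has $d\ge2$ levels and $\alpha\ge\alpha_0$, some mixture of $O(n^{k-\lceil k/d\rceil})$ components has error $O(\alpha^2/n)$.*

## 7 APPLICATION TO REPEATED SELECTION

A repeated selection model has the form
$$Q(r)=\prod_{j=1}^k\rho\big(r_j\mid\mathcal U\setminus\{r_1,\dots,r_{j-1}\}\big),$$
where each $\rho(\cdot\mid S)$ is an arbitrary distribution on $S$. CRS is the case $\rho(i\mid S)\propto\exp\big(\sum_{l\in S\setminus\{i\}}A_{il}\big)$, and its rank is the rank of the matrix $A$.

To first order, consideration only shifts later positions toward items of lower utility, and CRS can copy this effect. At second order, the order of the first two items carries information about the third. A repeated selection model cannot use that information.

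**Theorem 7.1.** *Every regular model is within $O(\alpha^{-2}+\alpha^2/n)$ of a CRS model of rank at most two. If the model is also 2-spread, with $k\ge3$, $\alpha\ge\alpha_0$ and $n\ge\alpha^5$, then every repeated selection model $Q$ has $d_{\rm TV}(P,Q)=\Omega(\alpha^{-2})$.*

So, for a large fixed $\alpha$ and $n\to\infty$, one CRS model with $O(n)$ parameters is more accurate than every mixture of $o(n)$ Plackett–Luce models. Raising its rank, or allowing arbitrary context effects, gains at most a constant factor.

## 8 DISCUSSION

PL+C has only $2n$ parameters, yet for fixed $k$ it can require as many Plackett–Luce components, up to a constant factor, as an arbitrary ranking distribution. This matters when latent classes are read as types of people. A population with identical utilities can appear to contain a number of classes that grows polynomially with the universe.

Our bounds for regular models concern fixed $k$ and large $n$. The constant $\eta$ in Lemma 6.2 is not explicit, so we make no numerical claim about small datasets. We also have not determined the error in the transitions between steps, which span factors polynomial in $\alpha$. Two other questions remain. What is the trade-off for bounded utilities when $k$ grows with $n$? And how does it change when a few items are nearly always considered, so that regularity fails?

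## A DEFERRED PROOFS

We use two facts throughout. First, independent exponential clocks with rates $v_i$ ring in Plackett–Luce order. Second, if an integer random variable $X$ has mean $\mu\ge2k$ and variance at most $\mu$, then Chebyshev's inequality gives
$$\Pr(X<k)\le\frac{\mu}{(\mu/2+1)^2}\le\frac12.\tag{2}$$
In particular, $z\ge1/2$ for regular models.

### A.1 The worst case

**Proof of Theorem 4.1.** Set $p_i=x$ and $w_i=x^i$. As $x\to0$, the distribution $P$ tends to the uniform distribution $P^*$ on increasing rankings $r_1<\dots<r_k$. It therefore suffices to prove the bound for $P^*$ without the term $\varepsilon$.

Fix $v$ and $r$, and let $a_j=v_{r_j}/W_j(r)$. Swapping positions $j$ and $j+1$ changes only the denominator $W_{j+1}$, from $W_j-v_{r_j}$ to $W_j-v_{r_{j+1}}$. This multiplies the probability by at least $1-a_j$. Hence
$$Q_v(\text{all reorderings of }r)\ge Q_v(r)\Big(1+\sum_{j<k}(1-a_j)\Big)\ge Q_v(r)\Big(2-\prod_{j<k}a_j\Big).\tag{3}$$
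The last product is the probability of the prefix $\langle r_1,\dots,r_{k-1}\rangle$.

Let $Q$ be a mixture of $m$ components, and put $\delta=(2m/N)^{1/3}$. We may assume $\delta\le1$. Call a prefix *popular* if some component gives it probability at least $\delta$. There are at most $m/\delta$ popular prefixes. Let $\mathcal A$ be the set of increasing rankings whose prefix is not popular. Distinct increasing rankings have disjoint sets of reorderings, so applying (3) to each component gives
$$Q(\mathcal A)\le\frac1{2-\delta}\le\frac{1+\delta}2.$$

Under $P^*$, an increasing prefix has probability $(n-r_{k-1})/\binom nk$. Counting prefixes together with an ordered pair of possible last items shows that the squares of these probabilities sum to
$$\frac{\binom nk+2\binom n{k+1}}{\binom nk^2}\le\frac{2n/k}{\binom nk}=\frac2N.$$
By Cauchy–Schwarz, the popular prefixes have total $P^*$-probability at most $\sqrt{2m/(\delta N)}=\delta$. Thus
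$$P^*(\mathcal A)-Q(\mathcal A)\ge\tfrac12-\tfrac32\delta\ge\tfrac12-2(m/N)^{1/3}.\qquad\square$$

### A.2 Lower bounds

**Proof of Lemma 5.1.** Let $S_i(t)=1-p_i+p_ie^{-w_it}$ be the probability that item $i$ is either not considered or rings after time $t$. Then
$$P(r)=\frac1z\Big(\prod_{j=1}^kp_{r_j}w_{r_j}\Big)\int_{0<t_1<\dots<t_k}\ \prod_{j=1}^ke^{-w_{r_j}t_j}\prod_{i\notin r}S_i(t_k)\,dt.\tag{4}$$

We first bound $P(r)$. Since $w_i\ge1$, we have $S_i(t)\le\exp(-p_i(1-e^{-t}))$. Also, $\sum_{i\notin r}p_i\ge\mu-kB\mu/n\ge\mu/2$. Substituting $x_j=1-e^{-t_j}$ bounds the integral in (4) by
$$\int_0^\infty\frac{x^{k-1}}{(k-1)!}e^{-\mu x/2}\,dx=(2/\mu)^k.$$
Therefore $P(r)\le2(2B^2/n)^k$.

For the expectation, group rankings by the sets $R_1,\dots,R_b$ of items that occupy the blocks. If some $R_a$ contains two equal weights, then $\psi=0$ on the whole group. Otherwise, summing $\psi(r)P(r)$ over the group replaces $\prod_je^{-w_{r_j}t_j}$ in (4) by
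$$\prod_{a=1}^b\det\big(e^{-w_it_j}\big)_{i\in R_a,\ j\in I_a},$$
with rows listed in decreasing order of weight.

Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$. The Harish-Chandra–Itzykson–Zuber formula states that, for $x,t\in\mathbb R^s$ and a Haar-random $s\times s$ unitary matrix $V$,
$$\det(e^{x_it_j})=\frac{\Delta(x)\Delta(t)}{\prod_{i=1}^{s-1}i!}\ \mathbb E\exp\Big(\sum_{i,j}x_it_j|V_{ij}|^2\Big).$$
Apply it to each block with $x_i=-w_i$. Both Vandermonde products are positive. Since the columns of $V$ have norm one, the expectation is at least $\exp(-B\sum_{j\in I_a}t_j)$. In particular, every group contributes a nonnegative amount to $\mathbb E_P[\psi]$.

We may therefore keep only the groups in which each $R_a$ has one item from each of $G_1,\dots,G_{|I_a|}$. For these groups, the Vandermonde products of the weights multiply to at least $B^{-\tau}$. Choosing the $k$ items one at a time, and avoiding those already chosen, shows that the sum of $\prod_{i\in R_1\cup\dots\cup R_b}p_i$ over these groups is at least
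$$(\mu/B-kB\mu/n)^k\ge(\mu/2B)^k.$$
Finally, $z\le1$ and $w_i\ge1$, and Jensen's inequality gives $S_i(t)\ge e^{-p_iw_it}$. Hence
$$\mathbb E_P[\psi]\ge\Omega(\mu^k)\int_{0<t_1<\dots<t_k}\ \prod_{a=1}^b\Delta(t_{I_a})\ e^{-B(k+\mu)t_k}\,dt.$$
The polynomial in the integrand is positive and homogeneous of degree $\tau$. The integral is thus a positive constant times $(k+\mu)^{-k-\tau}$, which proves the claim. $\square$

**Proof of Lemma 5.2.** For $r\in\mathcal A$, take the lexicographically first pair of positions that lie in one block and both hold non-head items. Swap these items to obtain $r'$. The set of non-head positions is unchanged, so $r\mapsto r'$ is an involution of $\mathcal A$. It satisfies $\psi(r')=-\psi(r)$.

Let $v_*$ be the smallest weight in the head. Every denominator $W_j$ is at least $(L-k)v_*\ge Lv_*/2$, and the swap changes it by at most $v_*$. The product of the numerators is unchanged. So $Q_v(r')/Q_v(r)$ lies between $(1+2/L)^{-k}$ and $(1+2/L)^k$, and
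$$\Big|\sum_{r\in\mathcal A}\psi(r)Q_v(r)\Big|\le\frac12\sum_{r\in\mathcal A}|Q_v(r)-Q_v(r')|=O(1/L).\qquad\square$$

**Proof of Theorem 5.3.** Put $\delta=(m/n^{h+1})^{1/(h+2)}$ and $L=\lceil1/\delta\rceil$. By taking $K'$ large, we may assume $\delta\le1/(2kB^2)$, since otherwise the claimed bound is negative. As $\delta\ge1/n$, this gives $n\ge2kB^2$ and $2k\le L\le n$.

Given a mixture $Q$ of $m$ components, let $\mathcal A$ be the set of rankings that contain at most $h$ items from each component's head. At most $m(kL)^{h+1}n^{k-h-1}$ rankings lie outside $\mathcal A$. By Lemma 5.1, their total $P$-probability is $O(m(L/n)^{h+1})=O(\delta)$. Lemma 5.2 applies to every component, so
$$2\,d_{\rm TV}(P,Q)\ge\sum_{r\in\mathcal A}\psi(r)\big(P(r)-Q(r)\big)\ge\Omega(\alpha^{-\tau})-O(\delta)-O(1/L).$$
Since $1/L\le\delta$, the theorem follows. $\square$

### A.3 Upper bounds

**Proof of Lemma 6.1.** *Part 1.* Suppose there are $X\ge k$ copies. Until the $k$th ring, the remaining clocks have total rate at least $X-k+1\ge X/k$. Hence $\mathbb E[T_k^s\mid X]=O(X^{-s})$. For $X\ge1$ we have $X^{-s}\le(s+1)!/((X+1)\cdots(X+s))$. For an unconditioned $\mathrm{Poisson}(\mu)$ variable,
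$$\mathbb E\,\frac1{(X+1)\cdots(X+s)}\le\mu^{-s}.$$
By (2), conditioning costs at most a factor 2. This proves the moment bound.

Next,
$$\frac{\pi_t(i)}{\pi_0(i)}=\frac{e^{-w_it}}{\sum_l\pi_0(l)e^{-w_lt}}.\tag{5}$$
For $0\le t\le1$, the denominator is at least $e^{-B}$. So each fixed derivative of (5) is $O(1)$ on this interval, and in particular $g_s=O(1)$.

*Part 2.* Using $\mathrm{Bernoulli}(p_i)$ numbers of copies in place of Poisson numbers gives exactly $P$. The two vectors of counts can be coupled to differ with probability at most $\sum_ip_i^2\le B\mu^2/n$. Both conditioning events have probability at least $1/2$ by (2). Hence $\|P-P^\circ\|_1=O(\alpha^2/n)$.

For $0\le t_1\le\dots\le t_k$, we claim that
$$\Big\|\bigotimes_j\pi_{t_j}-\sum_{a_1+\dots+a_k<s}\ \bigotimes_j\big(t_j^{a_j}g_{a_j}\pi_0\big)\Big\|_1=O(t_k^s).\tag{6}$$
For $t_k\le1$, this is Taylor's theorem applied to a product of the functions (5). For $t_k>1$, each of the two terms has norm $O(t_k^s)$. Taking expectations and using part 1 finishes part 2.

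*Part 3.* Let $\Lambda(t)=\sum_ip_i(1-e^{-w_it})$ and $\Gamma_j=\Lambda(T_j)$. The $\Gamma_j$ are distributed as the first arrivals of a unit-rate Poisson process, conditioned on $\Gamma_k<\mu$. Gamma tails decay exponentially, so
$$\mathbb E[\Gamma_j]=j+O(1/\mu),\qquad \operatorname{Cov}(\Gamma_j,\Gamma_l)=\min(j,l)+O(1/\mu).$$
Also, $0\le\theta t-\Lambda(t)\le B^2\mu t^2/2$ and $\mu\le\theta\le B\mu$. Thus $T_j=\Gamma_j/\theta+O(T_k^2)$ and $\Gamma_j/\theta\le T_k$. Both estimates now follow from part 1. $\square$

**Proof of Lemma 6.2.** The *pattern* $\omega$ of a run records the source of each of the $k$ draws: a particular named ball or the reservoir. Its probability $q_\omega(\lambda)$ depends only on $\lambda$. The urn's output law is
$$\sum_\omega q_\omega(\lambda)\,Z_\omega(y,\nu),\tag{7}$$
where $Z_\omega(y,\nu)$ is a tensor product with factor $\delta_{y_a}$ at the position of ball $a$, if that ball is drawn, and factor $\nu$ at each reservoir position.

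Let $\mathcal K$ be the convex hull of these laws. It lies in the affine space $\mathcal V_1$ of elements of $\mathcal V$ with mass 1. It contains $\nu_0^{\otimes k}$, as we see by taking $\nu=\nu_0$ and averaging over $y\in[D]^h$. We will show that $\nu_0^{\otimes k}$ is interior to $\mathcal K$ in $\mathcal V_1$. The lemma then follows from Carathéodory's theorem, since $\dim\mathcal V_1\le D^k-1$.

*Step 1: the functions $q_\omega$ are linearly independent.* Let ball $a$ ring at an exponential time $t_a$ of rate $\lambda_a$, and let the reservoir ring as a unit-rate Poisson process. Suppose $\sum_\omega c_\omega q_\omega(\lambda)=0$ for all $\lambda$. By uniqueness of Laplace transforms, $\sum_\omega c_\omega\Pr(\omega\mid t_1,\dots,t_h)=0$ for almost all $t$.

Fix an ordering of the $t_a$, and let $x_1,\dots,x_h>0$ be the successive gaps, starting from time zero. The numbers $n_1,\dots,n_h$ of reservoir rings in these gaps are independent Poisson variables with means $x_1,\dots,x_h$, and they determine the pattern. Hence, for almost all positive $x$,
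$$\sum_{n_1,\dots,n_h\ge0}c_{\omega(n_1,\dots,n_h)}\prod_a\frac{x_a^{n_a}}{n_a!}=0.$$
Every coefficient of this power series must vanish. Each pattern arises from some ordering and some counts, so every $c_\omega$ is zero.

*Step 2: a supporting functional vanishes on every $Z_\omega(y,\nu)$.* Let $F$ be a linear functional with $F\ge0$ on $\mathcal K$ and $F(\nu_0^{\otimes k})=0$. Fix a vector $\zeta\in\mathbb R^D$ whose entries sum to zero, and write
$$F\big(Z_\omega(y,\nu_0+\varepsilon\zeta)\big)=\sum_{\ell\ge0}\varepsilon^\ell F_{\omega,\ell}(y).$$
We prove by induction on $\ell$ that $F_{\omega,\ell}(y)=0$ for all $\omega$ and $y$. Assume this holds at all orders below $\ell$. For small $\varepsilon>0$, the vector $\nu_0+\varepsilon\zeta$ is a distribution. Applying $F$ to (7), dividing by $\varepsilon^\ell$, and letting $\varepsilon\to0$ gives
$$\sum_\omega q_\omega(\lambda)F_{\omega,\ell}(y)\ge0\qquad\text{for all }y,\lambda.\tag{8}$$

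We next show that the average of (8) over $y$ is zero. For a set $S$ of positions, let $\phi(S)$ be the value of $F$ on the tensor with factors $\zeta$ on $S$ and $\nu_0$ elsewhere. For sets of positions $E\subseteq J$ with $|J|\le h$, put
$$\Phi(J,E)=\sum_{|S|=\ell,\ S\cap J=E}\phi(S).$$
If $J$ is the set of positions of named balls in $\omega$, then the average of $F_{\omega,\ell}(y)$ over $y$ is $\Phi(J,\varnothing)$. For $\ell=0$, this is $F(\nu_0^{\otimes k})=0$.

Now let $\ell\ge1$. We claim that $\Phi(J,E)=0$ whenever $E\ne\varnothing$. If $|E|>\ell$, the sum is empty. Otherwise, take a pattern $\omega$ whose named positions are $J$. By induction, $F_{\omega,\ell-|E|}(y)=0$ for every $y$. By multilinearity, this coefficient stays zero when we replace the point masses by $\zeta$ at the positions in $E$ and by $\nu_0$ at those in $J\setminus E$. The resulting coefficient is $\Phi(J,E)$, which proves the claim.

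Since $h\ge1$, we may apply the claim with $J=E=\{j\}$. Summing over $j$ gives $\ell\sum_{|S|=\ell}\phi(S)=0$. Therefore, for every $J$ with $|J|\le h$,
$$\Phi(J,\varnothing)=\sum_{|S|=\ell}\phi(S)-\sum_{\varnothing\ne E\subseteq J}\Phi(J,E)=0.$$

The left side of (8) is thus nonnegative with average zero, so it is zero for every $y$ and $\lambda$. By Step 1, each $F_{\omega,\ell}(y)$ is zero, which completes the induction. Taking $\zeta=\nu-\nu_0$ and $\varepsilon=1$ gives $F(Z_\omega(y,\nu))=0$ for every distribution $\nu$.

*Step 3: conclusion.* Consider patterns in which all $h$ named balls are drawn. Then $F(Z_\omega(y,\nu))$ is a homogeneous polynomial in $\nu$ that vanishes on the simplex, so it vanishes for all $\nu\in\mathbb R^D$. By multilinearity in the named positions, $F$ vanishes on all of $\mathcal V$.

If $\nu_0^{\otimes k}$ were not interior to $\mathcal K$ in $\mathcal V_1$, the supporting hyperplane theorem would give a nonconstant affine function on $\mathcal V_1$ that is nonnegative on $\mathcal K$ and zero at $\nu_0^{\otimes k}$. Because all elements of $\mathcal V_1$ have mass 1, this function extends to a linear functional $F$. We have just shown that any such $F$ is zero on $\mathcal V_1$, a contradiction. $\square$

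**Proof of Lemma 6.3.** Draw items $i_a\sim\kappa_{y_a}$ independently for $a=1,\dots,h$, and set
$$v=\kappa\nu+\sum_a\lambda_a\delta_{i_a}.$$
Averaging $Q_v$ over these draws gives a mixture of at most $n^h$ components.

Now run $h+1$ independent Poisson processes. The reservoir process has rate 1 and labels each ring with an independent draw from $\kappa\nu$. Process $a$ has rate $\lambda_a$ and labels every ring $i_a$. Given the $i_a$, items ring independently at rates $v_i$, so the first $k$ distinct labels have law $Q_v$.

Alternatively, keep only the first ring of each named process, and read the first $k$ labels with repetitions allowed. After averaging over the $i_a$, this sequence has law $\kappa^{\otimes k}M$. The two sequences agree unless the second contains a repetition. Given its pattern, its labels are independent, and each takes any given value with probability $O(1/n)$. A repetition therefore has probability $O(1/n)$. $\square$

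**Proof of Theorem 6.4.** Regularity gives $0<\pi_0(i)\le B^2/n$.

*Part 1.* If $h=0$, then $\tau=1$ and $P_1=\pi_0^{\otimes k}$. Independent draws from $\pi_0$ repeat with probability $O(1/n)$, so $P_1$ is within $O(1/n)$ of $Q_{\pi_0}$. Lemma 6.1 gives the claim.

Now let $h\ge1$, so that $\tau\ge2$. We may assume $\alpha\ge\alpha_0$, since otherwise the bound is trivial. Choose a constant $g_*>0$ with $g_*\ge2|g_a(i)|$ for all $i$ and all $1\le a<\tau$. Use the alphabet $\{1,\dots,\tau-1\}\times\{+,-\}$, and define
$$\kappa_{a,\pm}=\Big(1\pm\frac{g_a}{g_*}\Big)\pi_0,\qquad \xi_0=\nu_0,\qquad \xi_a=\frac{g_*}2(\delta_{a,+}-\delta_{a,-}).$$
The $\kappa_{a,\pm}$ are positive distributions with entries $O(1/n)$, and $\kappa\xi_a=g_a\pi_0$ for $0\le a<\tau$. So $P_\tau=\kappa^{\otimes k}M$, where
$$M=\sum_{a_1+\dots+a_k<\tau}\mathbb E\big[T_1^{a_1}\cdots T_k^{a_k}\big]\ \xi_{a_1}\otimes\cdots\otimes\xi_{a_k}.$$

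In each term, some index value occurs at least $b+1=k-h$ times. Indeed, if every value occurred at most $b$ times, the sorted indices would be at least $\lfloor0/b\rfloor,\dots,\lfloor(k-1)/b\rfloor$, and their sum would be at least $\tau$. Hence $M\in\mathcal V$. Its mass is 1, and $\|M-\nu_0^{\otimes k}\|_1=O(1/\alpha)$ by Lemma 6.1.

For $\alpha\ge\alpha_0$, Lemmas 6.2 and 6.3 give a mixture of $O(n^h)$ components within $O(1/n)$ of $P_\tau$. Lemma 6.1 bounds the distance from $P_\tau$ to $P$.

*Part 2.* Take $h=k-\lceil k/d\rceil$, which lies between 1 and $k-1$, and use the alphabet $[d]$. Note that $d\le B$. Every word in $[d]^k$ repeats some letter at least $k-h$ times, so $\mathcal V$ is the whole tensor space.

Let $\pi^a$ be $\pi_0$ conditioned on $G_a$. We have $\pi_0(G_a)\ge B^{-2}$. Since weights are constant on groups, $\pi_t=\sum_a\pi_t(G_a)\pi^a$. Define
$$\kappa_a=\pi_0+B^{-2}\Big(\pi^a-\frac1d\sum_{l=1}^d\pi^l\Big),\qquad \nu_t(a)=\frac1d+B^2\big(\pi_t(G_a)-\pi_0(G_a)\big).$$
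The $\kappa_a$ are positive distributions with entries $O(1/n)$. The possibly signed vector $\nu_t$ has mass 1 and satisfies $\kappa\nu_t=\pi_t$. By (5), $\|\nu_t-\nu_0\|_1=O(\min(t,1))$.

Thus $M=\mathbb E[\nu_{T_1}\otimes\cdots\otimes\nu_{T_k}]$ has mass 1, lies within $O(1/\alpha)$ of $\nu_0^{\otimes k}$, and satisfies $\kappa^{\otimes k}M=P^\circ$. Lemmas 6.1–6.3 finish the proof. $\square$

**Proofs of Theorem 4.2 and Corollary 4.3.** In the range of Theorem 4.2, a large $K$ makes the negative term in Theorem 5.3 at most half of the positive term. The upper bound is Theorem 6.4(1), because $\alpha^2/n\le\alpha^{-\tau}$.

For the corollary, apply Theorem 5.3 with $h=k-\lceil k/d\rceil-1$. Then $b=\lceil k/d\rceil$ and $\lceil k/b\rceil\le d$, so the spread condition holds. Error at most $c\alpha^{-\tau}/2$ therefore requires $m=\Omega(n^{h+1})$, with a constant depending on $\alpha$. Theorem 6.4(2) gives the matching upper bound for large $n$. $\square$

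### A.4 Repeated selection

**Proof of Theorem 7.1.** *Upper bound.* Set
$$\beta_l=\log\pi_0(l)-\frac{nw_l}\theta,\qquad A_{il}=\frac{w_i}\theta-\beta_l.$$
This matrix has rank at most two. At position $j$, the remaining set $S$ has $n-j+1$ items, so
$$\sum_{l\in S\setminus\{i\}}A_{il}=\log\pi_0(i)-\frac{jw_i}\theta-\sum_{l\in S}\beta_l.$$
The last sum does not depend on $i$. The model therefore draws position $j$ from $\pi_{j/\theta}$ conditioned on $S$.

Since $j/\theta\le1/2$, these distributions have entries $O(1/n)$, and removing the conditioning changes the joint law by $O(1/n)$. By (6) and Lemma 6.1(3), the product $\bigotimes_j\pi_{j/\theta}$ is within $O(\alpha^{-2})$ of $P_2$. Lemma 6.1(2) completes the bound.

*Lower bound.* Let $\tilde P$ be the marginal of $P_3$ on the first three positions. For $\alpha\ge\alpha_0$, it is a distribution with $\tilde P\ge\frac12\pi_0^{\otimes3}$. By (5), $g_1(i)=\sum_l\pi_0(l)w_l-w_i$. Put $\sigma^2=\sum_i\pi_0(i)g_1(i)^2$. The two groups each have $\pi_0$-mass at least $B^{-2}$, and their weights differ by at least $1/B$, so $\sigma^2\ge B^{-6}$.

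Let $f(x,y)$ be the conditional mean of $g_1(r_3)$ under $\tilde P$, given $r_1=x$ and $r_2=y$. From (1),
$$f(x,y)=\frac{\sigma^2\mathbb E[T_3]+\mathbb E[T_3^2]\sum_i\pi_0(i)g_1(i)g_2(i)+\sigma^2\big(\mathbb E[T_1T_3]g_1(x)+\mathbb E[T_2T_3]g_1(y)\big)}{1+\mathbb E[T_1]g_1(x)+\mathbb E[T_2]g_1(y)+O(\alpha^{-2})}.$$
Expanding the quotient gives, for some $f_0$ independent of $x$ and $y$,
$$f(x,y)=f_0+\sigma^2\big(\operatorname{Cov}(T_1,T_3)g_1(x)+\operatorname{Cov}(T_2,T_3)g_1(y)\big)+O(\alpha^{-3}).$$
By Lemma 6.1(3),
$$f(x,y)-f(y,x)=\frac{\sigma^2(w_x-w_y)}{\theta^2}+O(\alpha^{-3}).\tag{9}$$
For $x\in G_1$, $y\in G_2$ and $\alpha\ge\alpha_0$, this has absolute value $\Omega(\alpha^{-2})$.

Let $\tilde Q$ be the three-position marginal of a repeated selection model. For $x\ne y$, define
$$f_Q(x,y)=\sum_i\rho(i\mid\mathcal U\setminus\{x,y\})\,g_1(i).$$
This function is symmetric in $x$ and $y$. Moreover,
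$$\tilde P(x,y)\big(f(x,y)-f_Q(x,y)\big)=\sum_i\big(\tilde P(x,y,i)-\tilde Q(x,y,i)\big)\big(g_1(i)-f_Q(x,y)\big),$$
and $|g_1(i)-f_Q(x,y)|\le B$. Take absolute values and sum over both orders of each pair in $G_1\times G_2$. By the symmetry of $f_Q$, the triangle inequality, and (9),
$$B\,\|\tilde P-\tilde Q\|_1\ge\frac12\sum_{x\in G_1,\ y\in G_2}\pi_0(x)\pi_0(y)\,|f(x,y)-f(y,x)|=\Omega(\alpha^{-2}).$$
Finally, $\|P-P_3\|_1=O(\alpha^{-3})$ because $n\ge\alpha^5$, and taking marginals does not increase distance. Hence $d_{\rm TV}(P,Q)=\Omega(\alpha^{-2})$ for $\alpha\ge\alpha_0$. $\square$
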